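# A Short Proof of the Revenue Loss Bound for Nonparametric Self-Adjusting Control

Claude

*Autonomous unpublished manuscript*

We consider a seller who prices several products that share finite resources while learning a nonparametric demand function. Chen, Jasin and Duenyas showed that their *Nonparametric Self-adjusting Control* (NSC) loses $\mathcal O(k^{1/2+\epsilon}\log k)$ in expected revenue on a problem of size $k$, where $\epsilon$ depends explicitly on the number of products, the spline order and the smoothness of demand. We give a short proof of this theorem, for the same control with the same tuning and assumptions. One Lagrangian gap function accounts for the revenue loss and controls both optimization problems that NSC solves. The price path is then handled by a deterministic induction, without stopping times. The argument also lowers the exponent whenever the spline order exceeds the smoothness index.

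*Key words*: revenue management; demand learning; self-adjusting control; splines; Lagrangian duality

## 1. Introduction.

In network revenue management, a seller uses prices to ration fixed stocks of resources over a finite season. If the demand function must be learned from sales, estimation errors are costly. When a capacity constraint binds, a static price with error $\eta$ typically loses order $\eta$ per period, because a valuable resource either runs out early or is left over. Adjusting prices in response to sales can reduce this to order $\eta^2$. The NSC heuristic of Chen, Jasin and Duenyas [5] is built on this effect, and our purpose is to prove its guarantee more simply.

**Literature review.** The deterministic benchmark for network pricing is due to Gallego and van Ryzin [8]. The price update in NSC adapts the linear rate correction that Jasin [9] designed for known demand. For unknown and sufficiently smooth demand, Besbes and Zeevi [2] obtained a loss of order $k^{2/3+\epsilon}$ up to logarithms, which Theorem 1 of [5] reduced to $k^{1/2+\epsilon}$. A parametric counterpart appears in [6]. Later nonparametric work uses other controls: gradient descent in Chen and Shi [7], and primal-dual and ellipsoid methods in Miao and Wang [11, 12]. The last two attain $\sqrt k$ up to logarithms. That rate is better, but those results do not bound the loss of NSC, for which the only proof we know is the original one.

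Several ideas used below come from earlier work. Writing the loss as Lagrangian gaps plus the dual value of unused capacity is the pricing analog of Proposition 1 of Chen, Li and Ye [4]. Comparing quadratic growth with a Lipschitz perturbation is a standard device (Bonnans and Shapiro [3, Proposition 4.32]), and [5] applies it to the objective function. Deriving error bounds from polynomial reproduction is classical for splines [13] and local polynomial estimators [14], and it also underlies Lemma 1 of [5]. The telescoping formula for the remaining capacity is from [9] and [5], and the radius $\sqrt\eta$ within which we confine prices follows [5]. Jasin [10] controls a capacity process through high-probability events in a quantity-based model.

**Our contributions and the organization of the paper.** There are two contributions.

1. We prove Theorem 1 of [5] without using any result of that paper. Beyond calculus and the Karush-Kuhn-Tucker (KKT) conditions, we need only textbook properties of B-splines, Brouwer's theorem and the Azuma-Hoeffding inequality. Two changes account for most of the savings. First, we compare each optimizer computed by NSC with a point that has *exactly the same slack* as the true optimum. One inequality then replaces the auxiliary programs, the coefficient-by-coefficient estimates, and the analysis of perturbed multipliers and binding constraints in [5]. Second, we follow the price path only up to a *deterministic* date, on an event where the noise is uniformly small. This removes both stopping times of [5], along with its optional stopping, maximal inequality and fourth-moment arguments.

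2. Our proof needs the estimated second derivatives only to converge, and their rate plays no role. As a result, the bound improves on that of [5] when the spline order exceeds the smoothness index.

The model is in §2, and the deterministic estimates are in §3. We state NSC and the theorem in §4, prove the theorem in §5, and conclude in §6.

## 2. Problem formulation.

### 2.1. Notation.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, a prime for transposition, and $\mathbf e$ for the all-ones vector. The relations $\succeq$ and $\succ$ are componentwise. For a vector function $g$, the $(i,j)$ entry of $\nabla g$ is $\partial g_j/\partial p_i$. For a multi-index $\alpha$, $\partial^\alpha$ is the corresponding partial derivative and $|\alpha|$ is its total order.

### 2.2. The model.

The model is that of [5]. There are $n$ products, $m$ resources with initial capacities $C$, and $T$ periods. A unit of product $j$ consumes column $A_j$ of a nonnegative $m\times n$ matrix $A$ of full row rank. In period $t$ the seller uses past observations to choose a price $p_t$ in a compact box $\mathcal P\subset\mathbb R^n$. The resulting demand $D_t$ is zero or a coordinate unit vector. Given the past, its law depends only on $p_t$, and its mean is $\lambda(p_t)$. The function $\lambda$ is unknown, and its range $\Lambda=\lambda(\mathcal P)$ is convex. The assumptions are as follows.

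**R1.** $\lambda$ is $\mathsf C^2$ with Lipschitz second derivatives, and it has a $\mathsf C^2$ inverse on $\Lambda$.

**R2.** Each product has a feasible turn-off price at which its demand vanishes.

**R3.** The Hessian of $r_\lambda(y):=y\cdot\lambda^{-1}(y)$ has all its eigenvalues in $[-\bar v,-\underline v]$ on $\Lambda$, where $0<\underline v<\bar v$.

**N1–N2.** For a smoothness index $\bar s\ge2$, the partial derivatives of $\lambda$ of order at most $\bar s$ in each variable exist and are bounded on $\mathcal P$.

### 2.3. The deterministic formulation.

Let $c=C/T$. The deterministic problem, assumed feasible, is
$$(\mathbf P)\qquad r^D:=\max_{p\in\mathcal P}\{p\cdot\lambda(p):\ A\lambda(p)\preceq c\}=\max_{y\in\Lambda}\{r_\lambda(y):\ Ay\preceq c\}.$$
Its optimal price is $p^D$, and $\lambda^D=\lambda(p^D)$. The last assumption is:

**R4.** $p^D$ is an interior point of $\mathcal P$.

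By R1, both $\lambda$ and $\lambda^{-1}$ are Lipschitz on their convex compact domains. Hence $B:=\nabla\lambda(p^D)$ is invertible, and $\lambda^D$ is interior to $\Lambda\subset\mathbb R^n_+$. In particular, $\lambda^D\succ0$ and $c\succeq A\lambda^D\succ0$. The constraints on $y$ are linear, so the KKT conditions provide $\mu\succeq0$ with
$$\nabla r_\lambda(\lambda^D)=A'\mu,\qquad \mu'(c-A\lambda^D)=0.\tag{1}$$
This is the only multiplier that we use.

### 2.4. Asymptotic setting and performance metric.

The problem of size $k$ has $K:=kT$ periods and initial capacity $kC=Kc$. The capacity after period $t$ is $C_t=Kc-A\sum_{u\le t}D_u$. The expected revenue loss of a control $\pi$ is
$$\rho^\pi(k)=Kr^D-\mathbb E\sum_{t=1}^Kp_t\cdot D_t.$$

Fix an integer spline order $s\ge4$, and put
$$\nu=2s+n-2,\qquad \sigma=\min\{s,\max\{\bar s,3\}\},\qquad h=\Big(\frac{\log K}{\sqrt K}\Big)^{1/\nu},\qquad \eta=h^{\sigma-1}.$$
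Here $h$ will be the order of the knot spacing, and $\eta$ the accuracy of the estimated gradient. Note that $3\le\sigma\le s$.

Constants in $\mathcal O(\cdot)$ and in the two-sided bound $\asymp$ depend only on the instance and on $s$. They never depend on $k$, the period, the price or the sample path. In §3 and §5, $k$ is assumed to exceed a threshold of the same kind.

Define the *Lagrangian gap*
$$\ell(p):=r^D-p\cdot\lambda(p)-\mu'(c-A\lambda(p)).$$

**Lemma 1.** *We have $\ell(p)\asymp|p-p^D|^2$ on $\mathcal P$. Moreover, every control $\pi$ satisfies*
$$\rho^\pi(k)=\mathbb E\Big[\sum_{t=1}^K\ell(p_t)+\mu'C_K\Big].\tag{2}$$

*Proof.* Let $y=\lambda(p)$. By (1),
$$\ell(p)=r_\lambda(\lambda^D)+\nabla r_\lambda(\lambda^D)\cdot(y-\lambda^D)-r_\lambda(y).$$
So R3 and R1 give $\ell(p)\asymp|y-\lambda^D|^2\asymp|p-p^D|^2$. For (2), sum the definition of $\ell(p_t)$ over $t$ and take expectations, using that $D_t$ has conditional mean $\lambda(p_t)$. □

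## 3. Supporting technical results.

All statements in this section are deterministic.

### 3.1. Spline approximation.

We first recall the estimator used by NSC. On one side of the box $\mathcal P$, let the knots $\zeta_1\le\dots\le\zeta_{2s+d}$ consist of each endpoint repeated $s$ times and $d$ interior points that divide the side equally. Let $N_1,\dots,N_{s+d}$ be the normalized B-splines of order $s$ on these knots. Let $z_{i,1}<\dots<z_{i,s}$ be equally spaced nodes running from $\zeta_i$ to $\zeta_{i+s}$. The univariate quasi-interpolant is
$$f\mapsto\sum_{i=1}^{s+d}\sum_{j=1}^s\beta_{i,j}\,\big([z_{i,1},\dots,z_{i,j}]f\big)\,N_i,\qquad \beta_{i,j}=\sum_{v=1}^j\frac{(-1)^{v-1}}{(s-1)!}\phi_i^{(s-v)}(0)\,\psi_{i,j}^{(v-1)}(0).$$
Here brackets denote divided differences, $\phi_i(x)=\prod_{r=1}^{s-1}(x-\zeta_{i+r})$, and $\psi_{i,j}(x)=\prod_{r=1}^{j-1}(x-z_{i,r})$. We use three facts from Schumaker [13].

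- The operator fixes every polynomial of degree less than $s$ (Theorem 6.18).
- We have $|\beta_{i,j}|\le(\zeta_{i+s}-\zeta_i)^{j-1}$ (Lemma 6.19).
- The $\mathsf C^{s-2}$ function $N_i$ vanishes outside $[\zeta_i,\zeta_{i+s}]$, and its $r$th derivative is $\mathcal O(d^r)$ for $0\le r\le s-2$ (Theorems 4.17, 4.20 and 4.22).

Applying the operator in each coordinate and expanding the divided differences gives
$$\mathcal Lf=\sum_{z\in Z}f(z)\,w_z,$$
where $Z$ lists the $s^n(s+d)^n$ tuples of nodes, with repetitions. Each $w_z$ is a constant times a product of $n$ B-splines. Consecutive nodes $z_{i,j}$ are $(\zeta_{i+s}-\zeta_i)/(s-1)$ apart, so by the second fact these constants are $\mathcal O(1)$.

Assume from now on that $d\asymp1/h$. By the third fact, $w_z$ is supported within $\mathcal O(h)$ of $z$, each $p$ lies in $\mathcal O(1)$ of these supports, and
$$\sum_{z\in Z}|\partial^\alpha w_z(p)|=\mathcal O(h^{-|\alpha|})\qquad\text{for }|\alpha|\le2.\tag{3}$$

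Given data $\bar D_z\in\mathbb R^n$, the spline estimate is $\tilde\lambda=\sum_z\bar D_zw_z$. For the rest of §3, suppose that
$$\|\bar D_z-\lambda(z)\|_\infty\le h^\sigma\qquad\text{for all }z\in Z.\tag{4}$$

**Lemma 2.** *For $|\alpha|\le2$, we have $\partial^\alpha(\tilde\lambda-\lambda)=\mathcal O(h^{\sigma-|\alpha|})$ on $\mathcal P$. In particular, the error is $\mathcal O(\eta)$ for values and first derivatives, and $\mathcal O(h)$ for second derivatives.*

*Proof.* Fix $p$, and let $P$ be the Taylor polynomial of $\lambda$ at $p$ of total degree $\sigma-1$. The derivatives of $\lambda$ of order $\sigma-1$ are Lipschitz, by R1 if $\sigma=3$ and by N1–N2 otherwise. With (4), this gives $\bar D_z-P(z)=\mathcal O(h^\sigma)$ whenever $p$ is in the support of $w_z$. Since $\mathcal LP=P$ and $\partial^\alpha P(p)=\partial^\alpha\lambda(p)$,
$$\partial^\alpha(\tilde\lambda-\lambda)(p)=\sum_{z\in Z}\big(\bar D_z-P(z)\big)\,\partial^\alpha w_z(p).$$
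Now apply (3). □

### 3.2. Stability analysis.

The next result bounds both the displacement of an optimizer and the value of its slack. It does not require a convex feasible set.

**Proposition 1.** *Let $f:\mathcal P\to\mathbb R$ and $\xi:\mathcal P\to\mathbb R^m$ be continuous, and let $M\ge1$. Suppose that:*

*(i) $f+\mu'\xi=\varphi-Q$, where $\varphi$ is $M\eta$-Lipschitz and $M^{-1}|p-p^D|^2\le Q(p)\le M|p-p^D|^2$ on $\mathcal P$;*

*(ii) some $p^\circ\in\mathcal P$ satisfies $|p^\circ-p^D|\le M\eta$ and $\xi(p^\circ)=c-A\lambda^D$.*

*Then $f$ attains its maximum over $\{p\in\mathcal P:\xi(p)\succeq0\}$, and every maximizer $\bar p$ satisfies*
$$|\bar p-p^D|^2+\mu'\xi(\bar p)\le5M^4\eta^2.$$

*Proof.* The feasible set is compact and contains $p^\circ$, so a maximizer exists. By (1), $\mu'\xi(p^\circ)=0$. Put $u=|\bar p-p^D|$. The inequality $f(\bar p)\ge f(p^\circ)$ gives
$$\frac{u^2}M+\mu'\xi(\bar p)\le Q(p^\circ)+\varphi(\bar p)-\varphi(p^\circ)\le M^3\eta^2+M\eta(u+M\eta)\le\frac{u^2}{2M}+\frac52M^3\eta^2.$$
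The claim follows because $\mu'\xi(\bar p)\ge0$. □

The first problem solved by NSC is
$$(\tilde{\mathbf P})\qquad\max_{p\in\mathcal P}\{p\cdot\tilde\lambda(p):\ A\tilde\lambda(p)\preceq c\}.$$

**Lemma 3.** *Problem $\tilde{\mathbf P}$ has an optimizer, and every optimizer satisfies $\tilde p=p^D+\mathcal O(\eta)$.*

*Proof.* We apply Proposition 1 with $f=p\cdot\tilde\lambda$ and $\xi=c-A\tilde\lambda$. We have
$$f+\mu'\xi=\big[r^D+(p-A'\mu)\cdot(\tilde\lambda-\lambda)\big]-\ell.$$
The bracket is $\mathcal O(\eta)$-Lipschitz by Lemma 2, so (i) holds with $Q=\ell$.

For (ii), consider the closed ball about $\lambda^D$ of radius $\sup|\tilde\lambda-\lambda|=\mathcal O(\eta)$. It lies in $\Lambda$, and the continuous map
$$y\mapsto\lambda^D+y-\tilde\lambda(\lambda^{-1}(y))$$
sends it into itself. By Brouwer's theorem, this map has a fixed point $y^\circ$. Then $p^\circ=\lambda^{-1}(y^\circ)$ satisfies $\tilde\lambda(p^\circ)=\lambda^D$ and $p^\circ=p^D+\mathcal O(\eta)$. □

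### 3.3. An approximate quadratic program.

Fix an optimizer $\tilde p$ of $\tilde{\mathbf P}$. From it, NSC builds a linear demand model $\hat\lambda$ and a quadratic revenue model $q$:
$$\hat B=\nabla\tilde\lambda(\tilde p),\qquad\hat\lambda(p)=\tilde\lambda(\tilde p)+\hat B'(p-\tilde p),$$
$$\hat H=-\sum_{l=1}^n\big(\hat B^{-1}\tilde\lambda(\tilde p)\big)_l\,\nabla^2\tilde\lambda_l(\tilde p),\qquad q(p)=p\cdot\hat\lambda(p)+\tfrac12(p-\tilde p)'\hat H(p-\tilde p).$$
In [5] these two models are written $\lambda(\cdot\,;\hat\theta_\iota)$ and $q(\cdot\,;\hat\theta_o)$. The second problem solved by NSC has the form
$$(\mathbf{QP}(b))\qquad\max_{p\in\mathcal P}\{q(p):\ A\hat\lambda(p)\preceq b\}.$$

**Lemma 4.** *(a) The matrix $\hat B$ is invertible with $\hat B^{-1}=\mathcal O(1)$, and $\hat\lambda(p)-\lambda(p)=\mathcal O(\eta+|p-p^D|^2)$ on $\mathcal P$.*

*(b) If $b=c+\mathcal O(\eta)$, then $\mathbf{QP}(b)$ has an optimizer, and every optimizer $\hat p$ satisfies*
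$$\hat p=p^D+\mathcal O(\eta),\qquad\mu'\big(b-A\hat\lambda(\hat p)\big)=\mathcal O(\eta^2).$$

*Proof.* By Lemmas 2 and 3, $\tilde\lambda(\tilde p)=\lambda^D+\mathcal O(\eta)$ and $\hat B=B+\mathcal O(\eta)$. Thus $\hat\lambda(p)=\lambda^D+B'(p-p^D)+\mathcal O(\eta)$ on $\mathcal P$. Part (a) follows from the invertibility of $B$ and Taylor's theorem.

For (b), we apply Proposition 1 with $f=q$ and $\xi=b-A\hat\lambda$. Put $v=p^D-A'\mu$. Up to a constant, $-\ell(p)$ equals $(p-A'\mu)\cdot\lambda(p)$. Its gradient and Hessian at $p^D$ are
$$\lambda^D+Bv\qquad\text{and}\qquad G:=B+B'+\sum_lv_l\nabla^2\lambda_l(p^D).$$
By Lemma 1 and R4, the gradient is zero and $G$ is negative definite. Hence $-\hat B^{-1}\tilde\lambda(\tilde p)=v+\mathcal O(\eta)$. By Lemmas 2 and 3, the quadratic function $q+\mu'\xi$ therefore has Hessian
$$\hat G:=\hat B+\hat B'+\hat H=G+\mathcal O(h).$$
Its gradient at $p^D$ is
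$$\hat\lambda(p^D)+\hat Bv+\hat H(p^D-\tilde p)=\lambda^D+Bv+\mathcal O(\eta)=\mathcal O(\eta).$$
So (i) holds with $Q(p)=-\frac12(p-p^D)'\hat G(p-p^D)$ and an affine $\varphi$.

For (ii), define $p^\circ$ by the linear equation
$$\hat\lambda(p^\circ)=\lambda^D+A'(AA')^{-1}(b-c).$$
Then $\xi(p^\circ)=c-A\lambda^D$. By (a), $p^\circ=p^D+\mathcal O(\eta)$, and this point is in $\mathcal P$ by R4. □

## 4. Main result.

We now state the control of [5].

---

**Nonparametric Self-adjusting Control (NSC).** Tuning parameters: $L_0$ and $d$.

**Stage 1 (Spline estimation).** Post each $z\in Z$ for $L_0$ periods, and let $\bar D_z$ be the average demand observed. This takes $L:=L_0s^n(s+d)^n$ periods. Form $\tilde\lambda$.

**Stage 2 (Function approximation).** Solve $\tilde{\mathbf P}$, and form $\hat\lambda$ and $q$. With $b:=C_L/(K-L)$, solve $\mathbf{QP}(b)$ to obtain $\hat p$.

**Stage 3 (Exploitation).** For $t=L,\dots,K-1$, post
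$$p_{t+1}=\hat p-(\hat B')^{-1}x_t,\qquad\text{where }\ x_t:=\sum_{u=L+1}^t\frac{D_u-\hat\lambda(p_u)}{K-u}.\tag{5}$$

**Safeguard.** The prescribed price is posted if it is well defined, it lies in $\mathcal P$, and the remaining capacity is $\succeq A_j$ for every $j$. Otherwise a fallback price is posted.

---

The fallback in [5] uses turn-off prices to respect capacity, and otherwise uses $\tilde p$ or the previous price. Our proof applies to any non-anticipating fallback with prices in $\mathcal P$.

**Theorem 1.** *Assume R1–R4 and N1–N2. Fix $s\ge4$, and run NSC with*
$$L_0=\big\lceil K^{(s+n/2)/\nu}(\log K)^{(2s+n-4)/\nu}\big\rceil,\qquad d=\big\lceil(\sqrt{L_0}/\log K)^{1/(s+n/2)}\big\rceil.$$
*Let $\gamma=\min\{s-2,\sigma-1\}$. There is a constant $M_1$, independent of $k>3$, such that*
$$\rho^{NSC}(k)\le M_1k^{1-\gamma/\nu}\log k\le M_1k^{\frac12+\epsilon(n,s,\bar s)}\log k,$$
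*where*
$$\epsilon(n,s,\bar s)=\frac12\cdot\frac{2s-2\min\{s,\bar s\}+n+2}{2s+n-2}.$$

The outer inequality is Theorem 1 of [5]. As in the proof given there, the constant depends on the fixed order $s$. The second inequality is immediate, because
$$\tfrac12+\epsilon(n,s,\bar s)=1-\frac{\min\{s,\bar s\}-2}{\nu}\qquad\text{and}\qquad\gamma\ge\min\{s,\bar s\}-2.$$
The two exponents agree when $\bar s\ge s$, and ours is strictly smaller when $\bar s<s$. For example, at $\bar s=2$ the exponent drops from $1$ to $1-2/\nu$.

**Remark 1 (On the hypothesis of Proposition 1).** Condition (i) restricts the slope of the constraint error as well as that of the objective error. Proposition 1 of [5] asserts a Lipschitz bound that uses only the uniform size of the constraint error, and that bound can fail.

To see this, maximize $x_1-|x|^2$ on $[-1,1]^2$ subject to $x_1\le0$. The optimizer is $0$. Now change the constraint to $x_1\le a^2\sin(x_2/a)$ for small $a>0$. The feasible point $(a^2\sin\frac12,\,a/2)$ has value at least $a^2/5$, while every feasible point has value at most $a|x_2|$. So a perturbation of size $a^2$ moves the optimizer by at least $a/5$. This causes no difficulty for NSC, since Lemma 2 controls the slope.

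## 5. Proof of Theorem 1.

### 5.1. Key ideas and outline of the proof.

By (2), it suffices to keep prices near $p^D$ and to leave little capacity of positive value unused. We give up the first $L$ periods and the last
$$R:=\lceil K\eta^2\rceil$$
periods. Part 1 defines an event on which the noise is small, and it contains our only probability estimate. Part 2 follows each sample path in that event up to period $K-R$. Part 3 evaluates (2).

We first express the tuning in terms of $h$. By definition, $K=h^{-2\nu}\log^2K$ and $L_0=\lceil h^{-2s-n}\log^2K\rceil$. Hence $d\asymp1/h$, as §3 requires. Since $h<1$, $s\ge4$ and $\sigma\le s$,
$$L=\mathcal O(Kh^{2s-4})=\mathcal O(K\eta),\qquad L_0h^{2\sigma}\ge\log^2K,\qquad R\eta^2\ge K\eta^4\ge\log^2K.\tag{6}$$
In particular, $R\to\infty$ and $(L+R)/K\to0$.

### 5.2. Part 1: A high-probability event.

At most one unit is sold per period, and $c\succ0$. So $C_t\succeq Kc-LA\mathbf e\succeq A\mathbf e$ for $t\le L$, and Stage 1 runs without the fallback. Also, $b=c+\mathcal O(L/K)=c+\mathcal O(\eta)$.

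Define the martingale
$$W_t=\sum_{u=L+1}^t\frac{D_u-\lambda(p_u)}{K-u},\qquad L\le t\le K-R.$$
Let $\mathcal E$ be the event that (4) holds and that $\|W_t\|_\infty\le\eta$ for all these $t$.

By the Azuma-Hoeffding inequality [1], a sum of martingale differences bounded in absolute value by constants $a_u$ exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2\sum a_u^2))$. For a coordinate of $\bar D_z-\lambda(z)$, we can take $\sum a_u^2=1/L_0$. For a coordinate of $W_t$, we can take $\sum a_u^2\le\sum_{j\ge R}j^{-2}\le2/R$. There are at most $nK$ such sums, so (6) gives
$$\mathbb P(\mathcal E^c)\le2nK\exp\big(-\tfrac14\log^2K\big)=\mathcal O(1/K).\tag{7}$$

### 5.3. Part 2: The price path.

On $\mathcal E$, Lemmas 3 and 4 apply, so Stage 2 is well defined. Put $\hat y=\hat\lambda(\hat p)$.

If $|x|\le\sqrt\eta$, then the price $p=\hat p-(\hat B')^{-1}x$ equals $p^D+\mathcal O(\sqrt\eta)$. By R4, Lemma 4(a) and $\lambda^D\succ0$, there is a constant $\kappa\ge\sqrt n$ such that every such price satisfies
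$$p\in\mathcal P,\qquad|\lambda(p)-\hat\lambda(p)|\le\kappa\eta,\qquad\hat\lambda(p)=\hat y-x\succeq\tfrac12\lambda^D.\tag{8}$$
Take $k$ large enough that $\kappa\eta(2+\log K)\le\sqrt\eta$ and $\frac12R\lambda^D\succeq\mathbf e$.

**Lemma 5.** *On $\mathcal E$, for every $t$ with $L\le t\le K-R$, NSC posts the price (5) in period $t+1$, and*
$$|x_t|\le\kappa\eta\Big(2+\log\frac K{K-t}\Big)\le\sqrt\eta,\tag{9}$$
$$C_t=(K-L)(b-A\hat y)+(K-t)A(\hat y-x_t).\tag{10}$$

*Proof.* Fix $t$, and assume the statement for the indices $L,\dots,t-1$. This assumption is empty when $t=L$. Then (8) holds for $p_{L+1},\dots,p_t$, and so
$$|x_t|\le|W_t|+\sum_{u=L+1}^t\frac{|\lambda(p_u)-\hat\lambda(p_u)|}{K-u}\le\sqrt n\,\eta+\kappa\eta\Big(1+\log\frac K{K-t}\Big).$$
This proves (9).

For $L<u\le t$ we have $\hat\lambda(p_u)=\hat y-x_{u-1}$. The definition of $x_u$ then gives
$$D_u=\hat y-x_{u-1}+(K-u)(x_u-x_{u-1})=(K-u+1)(\hat y-x_{u-1})-(K-u)(\hat y-x_u).$$
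Summing over $u$, with $x_L=0$ and $C_L=(K-L)b$, proves (10).

Finally, (9) allows us to apply (8) with $x=x_t$. So the price (5) lies in $\mathcal P$. Since $A\hat y\preceq b$, equations (10) and (8) give $C_t\succeq\frac12RA\lambda^D\succeq A\mathbf e\succeq A_j$ for every $j$. The price (5) therefore passes the safeguard and is posted. □

### 5.4. Part 3: The revenue loss.

We bound the two terms of (2) on $\mathcal E$. For $L\le t\le K-R$, Lemmas 1, 4 and 5 give $\ell(p_{t+1})=\mathcal O(\eta^2+|x_t|^2)$. There are at most $L+R$ other periods, and each contributes $\mathcal O(1)$. Moreover,
$$\sum_{j=1}^K\Big(2+\log\frac Kj\Big)^2\le K\int_0^1(2-\log u)^2\,du=10K.$$
Thus (9) yields
$$\sum_{t=1}^K\ell(p_t)=\mathcal O(L+K\eta^2).$$

Capacity never increases and $\mu\succeq0$. So (9), (10) and Lemma 4(b) give
$$\mu'C_K\le\mu'C_{K-R}=(K-L)\,\mu'(b-A\hat y)+R\,\mu'A(\hat y-x_{K-R})=\mathcal O(K\eta^2).$$

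On every sample path, the expression inside the expectation in (2) is at most $K(\max_{\mathcal P}\ell+\mu'c)$. By (7), the event $\mathcal E^c$ therefore contributes at most $\mathcal O(1)$. Using (6), we conclude that
$$\rho^{NSC}(k)=\mathcal O\big(Kh^{2(s-2)}+Kh^{2(\sigma-1)}\big)=\mathcal O\big(K^{1-\gamma/\nu}(\log K)^{2\gamma/\nu}\big).$$
Since $2\gamma<\nu$ and $K=kT$, the theorem holds for all $k$ above a fixed threshold. Below that threshold, the same pathwise bound shows that the loss is at most a constant, which we absorb into $M_1$. □

## 6. Closing remarks.

The proof shows that the loss of NSC is at most a constant times $L+K\eta^2$: the length of exploration, plus the horizon times the squared gradient error. Splines enter only through Lemma 2. Any $\mathsf C^2$ estimate with the same accuracy, failure probability and sample size would therefore give the same bound. This gives a precise form to the suggestion in [5] that other estimation schemes could be used in Stage 1.
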